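# Multipliers and Duality for Submodular Convex Problems with Infinitely Many Objectives and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex problems with countably many objectives and constraints on a compact convex set. The main assumption is that the negative of the Lagrange dual function is submodular in all but finitely many multipliers, as it is for network flows with gains and for separable resource allocation. Consider an efficient solution at which any objective or constraint can be improved at the expense of any single other objective. We prove that it minimizes a Lagrangian with strictly positive weights, taken relative to its own objective values. The multipliers need not be summable, and no uniform Slater, transversality, smoothness or curvature condition is used. Weak, strong and converse duality follow. For linear problems the assumption is sharp: the theorem holds for all problems assembled from a given polytope if and only if that polytope is submodular.

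**Key words:** multiobjective duality – infinitely many objectives – proper efficiency – Lagrange multipliers – submodularity – converse duality

**Mathematics Subject Classification:** 49N15, 90C25, 90C29, 90C34

## 1 Introduction

This paper carries the duality theory of Wanka and Boţ [23] over to a class of problems with infinitely many objectives and constraints. Their strong duality theorem needs positive weights for the objectives and a Slater point. In $\mathbb R^{\mathbb N}$ the ordering cone has no interior, and no continuous linear functional is strictly positive on it, so the usual arguments for both fail.

The form of their dual suggests a way out. Its components are tied together by transfers $t$ with $\sum_j\lambda_jt_j=0$, and such a condition on differences still makes sense when the weighted sum of the objectives diverges. We therefore ask whether an efficient solution $\bar x$ has weights $\lambda_j>0$ and multipliers $q_i\ge0$, summable or not, such that

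$$\sum_j\lambda_j\big(f_j(x)-f_j(\bar x)\big)+\sum_iq_ig_i(x)\ge0$$

for every $x$ for which the positive terms have a finite sum.

We assume a compact ground set and a qualification that concerns one objective or constraint at a time. The answer is then yes for submodular problems. It can be no as soon as one non-submodular polytope is admitted as a building block.

For finitely many objectives we refer to Geoffrion [10], Isermann [14], Jahn [15], the book [3] and the sequential characterization in [6]. Trade-off definitions of proper efficiency for infinitely many criteria are studied in [7]. Infinitely many constraints have been treated through finitely supported multipliers and their limits [2], [11], through transversality conditions [20], and through infinite sums under a uniform Slater condition [13]. Interior points bring singular multipliers with them [18].

The closest precedents we know come from economics. Cass and Yaari [5] characterize efficiency by present values in the one-good growth model, and [1], [4] give series criteria under curvature bounds. Our results allow arbitrary networks and need no curvature.

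Several ideas are borrowed. Certifying efficiency by weights with vanishing gap goes back to Stein [21]. Truncating such weights is a standard device for Dirichlet forms (cf. [16, Theorem 5.3]). The lattice structure of multipliers in finite problems is classical [17], [22]. The question of a largest admissible class is modelled on [12].

Section 2 states the problem and the assumptions. Section 3 contains the multiplier theorem (Theorem 1) and an explicit version without constraint qualification (Theorem 2). Weak and strong duality are proved in Section 4, and converse duality in Section 5. Section 6 shows that submodularity is necessary for polytopes (Theorem 6). Section 7 treats flows, allocation problems and curved building blocks.

It remains open which non-polyhedral building blocks admit the multiplier theorem.

## 2 Problem formulation

Let $X$ be a nonempty compact convex subset of a Hausdorff real topological vector space. Let $J\ne\emptyset$ and $I$ be disjoint, at most countable sets, and put $V=J\cup I$. The functions $f_j,g_i:X\to\mathbb R$ are convex and lower semicontinuous. The problem is

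$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ (f_j(x))_{j\in J},\qquad \mathcal A=\{x\in X: g_i(x)\le0,\ i\in I\}.$$

Inequalities between vectors, minima $\wedge$ and maxima $\vee$ are taken componentwise. For real numbers $s_v$ with positive and negative parts $s_v^\pm$, put

$${\sum_v}^*s_v=\begin{cases}\sum_v s_v^+-\sum_v s_v^-,&\text{if }\sum_v s_v^+<\infty,\\+\infty,&\text{otherwise.}\end{cases}$$

This sum is monotone in its terms. It is non-negative exactly when $\sum s_v^-\le\sum s_v^+$ in $[0,\infty]$.

**Definition 1.** *A point $\bar x\in\mathcal A$ is efficient if no $x\in\mathcal A$ satisfies $f(x)\le f(\bar x)$ and $f(x)\neq f(\bar x)$.*

**Definition 2.** *A point $\bar x\in\mathcal A$ is properly efficient if there is $\lambda\in(0,\infty)^J$ with ${\sum}_j^*\lambda_j(f_j(x)-f_j(\bar x))\ge0$ for all $x\in\mathcal A$.*

Proper efficiency implies efficiency. For finite $J$ it is the notion used in [23].

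Let $\mathcal M$ be the set of finitely supported $\mu\in[0,\infty)^V$. The negative of the Lagrange dual function is

$$\sigma(\mu)=\sup_{x\in X}\Big\{-\sum_j\mu_jf_j(x)-\sum_i\mu_ig_i(x)\Big\},\qquad\mu\in\mathcal M.$$

It is finite and sublinear. Our structural assumption is the following.

**(S)** *There is a finite set $V_0\subseteq V$ such that*
$$\sigma(\mu\wedge\nu)+\sigma(\mu\vee\nu)\le\sigma(\mu)+\sigma(\nu)$$
*for all $\mu,\nu\in\mathcal M$ that agree on $V_0$.*

If $V$ is finite, (S) is no restriction, since we may take $V_0=V$.

For $a\in\mathbb R^J$ put $H^a_j=f_j-a_j$, $H^a_i=g_i$ and

$$G^a(\mu)=\sup_{x\in X}\Big\{-\sum_v\mu_vH_v^a(x)\Big\}=\sigma(\mu)+\sum_j\mu_ja_j.$$

When $\bar x\in\mathcal A$ is fixed and $a=f(\bar x)$, we write $H$ and $G$. Then $H(\bar x)\le0$, and $G(\mu)\ge0$ is the duality gap of $\mu$ at $\bar x$. Since $G-\sigma$ is linear, (S) implies

$$G(\mu\wedge\nu)\le G(\mu)+G(\nu)\quad\text{if }\mu=\nu\text{ on }V_0.\tag{1}$$

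The constraint qualification at $\bar x$ is a form of McKenzie's irreducibility [19].

**(CQ)** *For every $k\in J$ and $v\in V\setminus\{k\}$ there is $x\in X$ with $H_v(x)<0$ and $H_u(x)\le0$ for all $u\ne k$.*

For a single objective, (CQ) says that each constraint is strict at some feasible point.

Many problems are put together from small pieces. A *block* $e$ consists of a compact convex set $X_e$ and finitely many convex lower semicontinuous functions $F_{el}:X_e\to\mathbb R$, its *terminals*. Each terminal is attached to an index $v(e,l)\in V$. We say that $(P)$ is *assembled* from blocks if $X=\prod_eX_e$ and each $f_j$ and $g_i$ is a constant plus the sum of the finitely many terminals attached to it.

Write $\mu^e_l=\mu_{v(e,l)}$. For an assembled problem, $\sigma(\mu)$ is a linear function plus $\sum_e\sigma_e(\mu^e)$, where

$$\sigma_e(m)=\sup_{x_e\in X_e}\Big\{-\sum_lm_lF_{el}(x_e)\Big\}.$$

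A block is *submodular* if $\sigma_e$ is submodular on the non-negative orthant. If all blocks are submodular, (S) holds with $V_0=\emptyset$.

**Remark 1.** Every block with two terminals is submodular. Let $m=(a,b')$ and $n=(a',b)$ with $0\le a<a'$ and $0\le b<b'$, and put
$$s=\frac{b(a'-a)}{a'b'-ab},\qquad t=\frac{a(b'-b)}{a'b'-ab}.$$
Then $s,t\in[0,1]$, $m\wedge n=sm+tn$ and $m\vee n=(1-s)m+(1-t)n$. The claim follows from the sublinearity of $\sigma_e$.

## 3 Multipliers for the scalarized problem

We use a classical theorem of the alternative (cf. [8]).

**Lemma 1.** *Let $K_t:X\to\mathbb R$, $t\in T$, be convex and lower semicontinuous. If the system $K_t(x)\le0$, $t\in T$, has no solution, then some finite convex combination of the $K_t$ has a positive infimum on $X$.*

**Proof.** By compactness, there are a finite set $T_0$ and $\varepsilon>0$ such that the system $K_t(x)\le\varepsilon$, $t\in T_0$, has no solution. Separate $(\varepsilon,\dots,\varepsilon)$ from the convex set $\{(K_t(x))_{t\in T_0}:x\in X\}+\mathbb R^{T_0}_+$. The separating vector is non-negative and nonzero, and we normalize it. □

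If some of the inequalities hold at $\bar x$, the combination must give positive total weight to the others. We shall use this to normalize.

**Definition 3.** *Let $\bar x\in\mathcal A$. A vector $\pi=(\lambda,q)\in(0,\infty)^J\times[0,\infty)^I$ is a multiplier for $\bar x$ if*

$${\sum_v}^*\pi_vH_v(x)\ge0\tag{2}$$

*for all $x\in X$. It is a restricted multiplier if (2) holds for all $x$ with only finitely many $H_v(x)>0$.*

In both cases, taking $x=\bar x$ gives $q_ig_i(\bar x)=0$ for all $i$. If a multiplier exists, then $\bar x$ is properly efficient.

The next two propositions do not use (S). The first expresses (2) through values of $\sigma$ alone.

**Proposition 1.** *For $a\in\mathbb R^J$ and $\pi\in[0,\infty)^V$ the following are equivalent.*

*(i) ${\sum}_v^*\pi_vH^a_v(x)\ge0$ for all $x\in X$.*

*(ii) For each finite $W\subseteq V$ and $\varepsilon>0$ there is $\mu\in\mathcal M$ with $\mu\le\pi$, $\mu=\pi$ on $W$ and $G^a(\mu)\le\varepsilon$.*

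**Proof.** Assume (ii). For every $x\in X$,

$$\sum_{v\in W}\pi_vH^a_v(x)^-\le\sum_v\mu_vH^a_v(x)^-\le\sum_v\mu_vH^a_v(x)^++\varepsilon\le\sum_v\pi_vH^a_v(x)^++\varepsilon.$$

Letting $W$ exhaust $V$ and $\varepsilon\to0$ gives (i).

Assume (i). Consider the inequalities $\varepsilon+\sum_{v\in A}\pi_vH^a_v(x)\le0$ for all finite $A\supseteq W$. At a common solution, the positive terms would have a finite sum and the sum in (i) would be at most $-\varepsilon$. So there is none. Lemma 1 gives a convex combination $\mu$ of the vectors $\pi\mathbf 1_A$ with $G^a(\mu)\le\varepsilon$, and this $\mu$ satisfies (ii). □

**Proposition 2.** *An efficient solution satisfying (CQ) has a restricted multiplier.*

**Proof.** Fix $o\in J$. By efficiency, the system
$$H_o+1/n\le0,\qquad H_u\le0\quad(u\ne o)$$
has no solution. Lemma 1 gives $\mu^n\in\mathcal M$ with $\mu^n_o=1$ and $G(\mu^n)\le1/n$.

For $v\ne o$, let $x^v$ be the point given by (CQ) with $k=o$. Then

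$$-1/n\le H_o(x^v)+\mu^n_vH_v(x^v).\tag{3}$$

Since $H_v(x^v)<0$, the sequence $(\mu^n_v)_n$ is bounded. A subsequence of $(\mu^n)$ therefore converges pointwise to some $\pi\ge0$ with $\pi_o=1$.

Suppose that only finitely many $H_v(x)$ are positive. In
$$\sum_v\mu^n_vH_v(x)^-\le\sum_v\mu^n_vH_v(x)^++1/n$$
the right-hand side converges along the subsequence, and Fatou's lemma gives (2).

Finally, let $j\in J\setminus\{o\}$ and take $x$ from (CQ) with $k=j$ and $v=o$. Then (2) gives $0<-H_o(x)\le\pi_jH_j(x)^+$, so $\pi_j>0$. □

The vectors $\mu^n$ may overshoot their limit by unbounded factors far out in $V$. Section 6 shows that this can really destroy (2). Submodularity allows us to remove the overshoot.

**Theorem 1.** *Assume (S). Then every restricted multiplier is a multiplier. In particular, every efficient solution satisfying (CQ) has a multiplier and is properly efficient.*

**Proof.** Let $\pi$ be a restricted multiplier, $W\supseteq V_0$ finite and $\varepsilon>0$. The system

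$$\varepsilon+\sum_{v\in W}\pi_vH_v\le0,\qquad H_u\le0\quad(u\notin W)$$

has no solution, because a solution would have finitely many positive $H_v$ and violate (2). Lemma 1 gives $\mu\in\mathcal M$ with $\mu=\pi$ on $W$ and $G(\mu)\le\varepsilon$.

Repeat the argument with the finite set $W'=W\cup\operatorname{supp}\mu$. This gives $\nu\in\mathcal M$ with $\nu=\pi$ on $W'$ and $G(\nu)\le\varepsilon$.

The vector $\mu\wedge\nu$ equals $\pi$ on $W$, is at most $\pi$ on $W'$ and vanishes outside $W'$. By (1), $G(\mu\wedge\nu)\le2\varepsilon$. Proposition 1 shows that $\pi$ is a multiplier. The last assertion follows from Proposition 2. □

Some qualification is needed already for $f_1(x)=x^2$ and $f_2(x)=x$ on $[-1,1]$, at $\bar x=0$. It can be dropped if the weights may take the values $0$ and $\infty$, and the weights can then be written down.

Fix $\bar x\in\mathcal A$ and $o\in J$. Put $\rho^o_o=1$, and for $v\ne o$ put

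$$\rho^o_v=\max\Big\{0,\ \sup\Big\{\frac{-H_o(x)}{H_v(x)}:\ x\in X,\ H_v(x)>0,\ H_u(x)\le0\text{ for }u\notin\{o,v\}\Big\}\Big\}.$$

This is the best rate at which $f_o$ can be lowered at the expense of $v$ alone. We use the convention $0\cdot\infty=0$.

**Theorem 2.** *Assume (S) with $V_0=\{o\}$. The point $\bar x$ minimizes $f_o$ over $\{x\in\mathcal A:f_j(x)\le f_j(\bar x),\ j\ne o\}$ if and only if*

$$\sum_v\rho^o_vH_v(x)^-\le\sum_v\rho^o_vH_v(x)^+\quad\text{for all }x\in X.\tag{4}$$

*In particular, if (S) holds with $V_0=\emptyset$, then $\bar x$ is efficient if and only if (4) holds for every $o\in J$.*

**Proof.** Sufficiency is clear. For necessity write $\rho=\rho^o$. Let $v\ne o$ with $\rho_v<\infty$, and let $\varepsilon>0$. The system

$$H_o+\varepsilon\le0,\qquad H_o+\rho_vH_v+\varepsilon\le0,\qquad H_u\le0\quad(u\notin\{o,v\})$$

has no solution. Indeed, given the last group of inequalities, the first fails where $H_v\le0$ and the second fails where $H_v>0$. Lemma 1 gives $\mu\in\mathcal M$ with

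$$\mu_o=1,\qquad\mu_v\le\rho_v,\qquad G(\mu)\le\varepsilon.\tag{5}$$

As in Proposition 2, choose $\nu\in\mathcal M$ with $\nu_o=1$ and $G(\nu)\le1/(2n)$. For each $v\neq o$ in the support of $\nu$ with $\rho_v<\infty$, choose a vector as in (5), in such a way that their gaps add up to at most $1/(2n)$. Let $\mu^n$ be the minimum of $\nu$ and these finitely many vectors. By (1),
$$\mu^n_o=1,\qquad\mu^n\le\rho,\qquad G(\mu^n)\le1/n.$$

Every $x$ admitted in the definition of $\rho_v$ satisfies $H_o(x)+\mu^n_vH_v(x)\ge-1/n$. Hence $\liminf_n\mu^n_v\ge\rho_v$, and $\mu^n\to\rho$ pointwise. Now apply Fatou's lemma to
$$\sum_v\mu^n_vH_v(x)^-\le\sum_v\rho_vH_v(x)^++1/n.\qquad\square$$

**Remark 2.** Suppose in addition that $\bar x$ is efficient and satisfies (CQ). Then $\rho^o$ is finite by (3), and it is positive on $J$ by (CQ). By (2), every multiplier with $\pi_o=1$ satisfies $\pi\ge\rho^o$. So $\rho^o$ is the least such multiplier.

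## 4 The multiobjective dual

We introduce the problem

$$(D)\qquad\operatorname*{v-max}_{(\lambda,q,a)\in\mathcal B}\ a,$$

where $\mathcal B$ consists of all $(\lambda,q,a)\in(0,\infty)^J\times[0,\infty)^I\times\mathbb R^J$ such that, with $\pi=(\lambda,q)$,

$$\inf\Big\{\sigma(\mu)+\sum_j\mu_ja_j:\ \mu\in\mathcal M,\ \mu\le\pi,\ \mu=\pi\text{ on }W\Big\}\le0\quad\text{for all finite }W\subseteq V.$$

By Proposition 1 this constraint is equivalent to

$${\sum_v}^*\pi_vH^a_v(x)\ge0\quad\text{for all }x\in X.\tag{6}$$

A point of $\mathcal B$ is *efficient for $(D)$* if no point of $\mathcal B$ has an objective vector $a'\ge a$ with $a'\ne a$.

By (6), $\mathcal B$ is invariant under the transfers $a\mapsto a+t$ with $\sum\lambda_j|t_j|<\infty$ and $\sum\lambda_jt_j=0$. For finite $V$ the constraint reads $\lambda^Ta\le-\sigma(\lambda,q)$. In the setting of [23] with componentwise constraints, Fenchel's theorem shows that $-\sigma(\lambda,q)$ is the maximum of their scalar dual objective over the variables $p_j$. Thus $(D)$ has the same maximal values as their dual in that case.

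**Theorem 3 (weak duality).** *If $x\in\mathcal A$, $(\lambda,q,a)\in\mathcal B$ and $f(x)\le a$, then $f(x)=a$.*

**Proof.** All terms in (6) are non-positive at $x$, so all of them vanish. □

**Theorem 4 (strong duality).** *Assume (S), and let $\bar x$ be an efficient solution of $(P)$ satisfying (CQ). Then $(D)$ has an efficient solution $(\lambda,q,a)$ with $a=f(\bar x)$ and $q_ig_i(\bar x)=0$ for all $i\in I$.*

**Proof.** Take the multiplier $(\lambda,q)$ from Theorem 1. By (6), $(\lambda,q,f(\bar x))\in\mathcal B$. Theorem 3 shows that this point is efficient. □

## 5 Converse duality

Neither (S) nor (CQ) is needed here. As in [23, Theorem 5], we combine a separating vector with the given positive weights. Compactness takes the place of the attainment and closedness assumptions made there.

**Theorem 5.** *If $(\lambda,q,a)$ is efficient for $(D)$, then $a=f(\bar x)$ for a properly efficient solution $\bar x$ of $(P)$, and $(\lambda,q)$ is a multiplier for $\bar x$.*

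**Proof.** Suppose that the system $H^a_v(x)\le0$, $v\in V$, has no solution. Lemma 1 gives $\nu\in\mathcal M$ and $\eta>0$ with $\sum_v\nu_vH_v^a\ge\eta$ on $X$. Adding this finite sum to (6), we obtain
$${\sum_v}^*(\pi_v+\nu_v)H^a_v(x)\ge\eta\quad\text{for all }x\in X.$$

Fix $o\in J$, and let $a'$ arise from $a$ by adding $\eta/(\lambda_o+\nu_o)$ to the component $o$. Then $(\pi+\nu,a')\in\mathcal B$, which contradicts efficiency.

So there is $\bar x\in\mathcal A$ with $f(\bar x)\le a$. Theorem 3 gives $f(\bar x)=a$, and (6) says that $(\lambda,q)$ is a multiplier for $\bar x$. □

## 6 The necessity of submodularity

Let $Y\subset\mathbb R^k$ be nonempty, compact and convex, and put $\sigma_Y(m)=\max_{y\in Y}(-m^Ty)$.

A *scaled copy* of $Y$ is a block with $X_e=Y$ and terminals $F_{el}(y)=\alpha_{el}y_l$, where $\alpha_{el}>0$. Several terminals may be attached to the same index. A *link of capacity* $c>0$ is a block with $X_e=[-c,c]$ and the two terminals $s$ and $-s$.

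**Theorem 6.** *For a polytope $Y\subset\mathbb R^k$ the following are equivalent.*

*(i) $\sigma_Y$ is submodular on $\mathbb R^k_+$.*

*(ii) In every problem without constraints that is assembled from scaled copies of $Y$ and links, every efficient solution satisfying (CQ) is properly efficient.*

*(iii) In every problem with one objective that is assembled from scaled copies of $Y$ and links, every optimal solution satisfying (CQ) has a multiplier.*

**Proof.** By Remark 1 and Theorem 1, (i) implies (ii) and (iii). Assume that (i) fails. We construct one system of functions that violates both.

*Step 1: an edge that involves three terminals.* The function $\sigma_Y$ is piecewise linear. Two of its domains of linearity meet in a wall of dimension $k-1$ when the corresponding vertices of $Y$ span an edge. If $d$ is the edge vector, the wall lies in $d^\perp$ and the gradient jumps across it by $\pm d$. So the distributional Hessian of $\sigma_Y$ is a sum of positive measures on the walls, multiplied by the matrices $dd^T$.

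Suppose that $d$ has at most two nonzero entries for every wall meeting the open orthant. Such a $d$ is orthogonal to a positive vector, so it has exactly two nonzero entries, of opposite signs. All mixed second derivatives are then non-positive on the open orthant. By smoothing and continuity, $\sigma_Y$ is submodular on $\mathbb R^k_+$, contrary to our assumption. (This criterion is known, cf. [9].)

Hence there are an edge with midpoint $\bar y$ and an edge vector $d$ having at least three nonzero entries, and a positive vector in the relative interior of its wall. After scaling the coordinates, this vector is $\mathbf 1=(1,\dots,1)$. Then $\sum_ld_l=0$, and

$$\sigma_Y(m)+m^T\bar y=0\quad\text{for all }m\in d^\perp\text{ near }\mathbf 1.\tag{7}$$

Replacing $d$ by $-d$ if necessary, we may assume that $d$ has at least two positive entries.

Given three distinct indices $A,B,C$, attach a fixed terminal with $d_l>0$ to $A$, all terminals with $d_l<0$ to $C$, and the remaining ones to $B$. Multiply all terminals by a common positive factor. We call the result a *lever* $(A,B,C)$, and its *gap* is its contribution to $G$ when it is set at $\bar y$. Let $\mathbf e_v$ denote the unit vectors. There are $w\in(0,1)$ and $\delta>0$ such that every lever has the following properties.

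- **(L1)** Moving from $\bar y$ along the edge changes the vector of functions by multiples of the *direction* $w\mathbf e_A+(1-w)\mathbf e_B-\mathbf e_C$. Any prescribed multiple is attainable if the common factor is large enough.
- **(L2)** The gap vanishes if $\mu_C=w\mu_A+(1-w)\mu_B$ and $\mu_B\le\mu_A\le(1+\delta)\mu_B$.

The second property follows from (7) and homogeneity. Put $\theta=1/(1+\delta)$.

*Step 2: the stages.* For each $n\ge0$ we build a finite stage with its own indices, and give each index $z$ a level $\ell_z>0$. Start with two indices $v_n,u_n$ of levels $\theta,1$, and with the current pair $(v_n,u_n)$.

Let $(B,D)$ be the current pair, with $r=\ell_D/\ell_B-1\in(0,\delta]$.

- If $r\le w\delta$, add an index $A$ of level $\ell_B(1+r/w)$ and a lever $(A,B,D)$. Continue with the pair $(B,A)$.
- If $r>w\delta$, add an index $C$ of level $\ell_B(1+wr)$ and a lever $(D,B,C)$. Continue with the pair $(C,D)$.

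In both cases the new $r$ lies in $(0,\delta]$, and the levels satisfy the conditions of (L2) for the new lever.

The first operation keeps the lower level and multiplies $r$ by $1/w$, so it cannot be repeated indefinitely. The second multiplies the lower level by at least $1+w^2\delta$. Thus the levels become arbitrarily large. We stop when an index $z_n$ of level at least $1+2^n$ has been added.

Modulo the span of the lever directions, the unit vector of each new index is an affine combination of two earlier ones. By induction there is a number $N_n$ such that

$$\mathbf e_{z_n}-(1+N_n)\mathbf e_{u_n}+N_n\mathbf e_{v_n}$$

lies in this span. The vector of levels annihilates the span, so $\ell_{z_n}=1+N_n(1-\theta)$. Hence $N_n\ge2^n$. By (L1), we can choose the common factors so that the levers of stage $n$ can jointly produce the change

$$\mathbf e_{v_n}-\mathbf e_{u_n}+\frac1{N_n}(\mathbf e_{z_n}-\mathbf e_{u_n}).\tag{8}$$

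A link of capacity $c$ between $u$ and $z$, set at $0$, has gap $c|\mu_u-\mu_z|$. Join $u_n$ to every other index of its stage by a link. Choose these capacities so small that the links have total gap at most $2^{-n}$ at $\mu=\ell$. Finally, join $v_n$ to $u_{n+1}$ by a link of capacity $1$.

Let $\bar x$ set all levers at $\bar y$ and all links at $0$. Choose the constants so that all functions vanish at $\bar x$. For (ii) take $J=V$, and for (iii) take $J=\{u_0\}$. In both cases the functions are the $H_v$.

*Step 3: $\bar x$ is efficient and satisfies (CQ).* For $n\le m$ define $\mu\in\mathcal M$ to be $1$ on the stages before $n$, to be $\theta^{s-n}\ell$ on stage $s$ for $n\le s\le m$, and to be $0$ on later stages.

By (L2), all levers have gap zero. Among the links joining consecutive stages, only the one after stage $m$ has unequal values at its ends. Therefore

$$G(\mu)\le2^{1-n}+\theta^{m-n+1}.$$

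If $H(x)\le0$, then $0\le-H_v(x)\le G(\mu)$ for every $v$ in a stage before $n$. Letting $m\to\infty$ and then $n\to\infty$ gives $H(x)=0$. So $\bar x$ is efficient.

The links form a connected graph on $V$. Moving a small amount along a path of links gives $H(x)=s(\mathbf e_u-\mathbf e_v)$, for any two indices $u,v$ and either sign of $s$. This proves (CQ). It also shows that a multiplier for $\bar x$ must be a positive constant vector.

*Step 4: constant vectors are not multipliers.* Let the levers of every stage produce (8). Let the link after stage $n$ produce $\mathbf e_{u_{n+1}}-\mathbf e_{v_n}$, and leave the other links at $0$. For the resulting $x\in X$,

$$H(x)=-\mathbf e_{u_0}+\sum_{n\ge0}\frac1{N_n}(\mathbf e_{z_n}-\mathbf e_{u_n}).$$

The components are absolutely summable, with sum $-1$. So (2) fails, and $\bar x$ has no multiplier. This violates (iii). It also violates (ii), because for $I=\emptyset$ the weights in Definition 2 are exactly the multipliers. □

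For example, the segment with endpoints $\pm(1,1,-2)$ is not submodular. Theorems 1 and 4 therefore fail without (S) for linear problems in which every variable is bounded and occurs in at most three functions.

## 7 Special cases

### 7.1 Special case I: flows on infinite networks

Let $I$ be the node set of a countable directed graph with finitely many arcs at each node. An arc $e=(u,v)$ carries a flow $x_e\in[0,c_e]$, with $c_e<\infty$, and delivers $\gamma_ex_e$, with $\gamma_e>0$. The constraints are

$$g_i(x)=\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}\gamma_ex_e-b_i\le0.$$

Let $J$ be finite and $f_j(x)=\sum_ef_{je}(x_e)$, where the $f_{je}$ are continuous and convex and $\sum_e\max|f_{je}|<\infty$. Put $\psi_e=\sum_j\lambda_jf_{je}$ on $[0,c_e]$ and $\psi_e=+\infty$ elsewhere. In terms of the conjugate functions,

$$\sigma(\lambda,q)=\sum_ib_iq_i+\sum_{e=(u,v)}\psi_e^*(\gamma_eq_v-q_u).$$

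A convex function of $\gamma_eq_v-q_u$ is submodular in $(q_u,q_v)$. So (S) holds with $V_0=J$.

Suppose that each constraint is strict at some feasible flow, and let $\bar x$ be properly efficient with weights $\lambda$. Theorem 1, applied to the single objective $\lambda^Tf$, gives $q$ such that $(\lambda,q)$ is a multiplier. Hence strong duality holds at every properly efficient flow, with no condition on the behaviour of flows or prices at infinity.

As an illustration, minimize $-x_1$ subject to $x_n-x_{n+1}\le0$ and $x_n\in[0,1+1/n]$, $n\ge1$. The solution is $\bar x\equiv1$, and there is no uniform Slater point. Varying single coordinates shows that the only multiplier with $\lambda=1$ is $q\equiv1$, which is not summable. When the left-hand side of (2) is finite, it equals $1-\lim_nx_n\ge0$.

If the upper bounds are replaced by $2$, the first-order conditions at $\bar x$ do not change, but $\bar x$ is no longer optimal. Thus (2) contains strictly more information than those conditions.

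### 7.2 Special case II: allocation of resources

Consider a connected, locally finite bipartite graph between $J$ and $I$. Each edge carries a variable $x_{ji}>0$, and

$$f_j(x)=\sum_if_{ji}(x_{ji}),\qquad g_i(x)=\sum_jx_{ji}-b_i.$$

The functions $f_{ji}:(0,\infty)\to\mathbb R$ are convex and strictly decreasing. This includes additively separable exchange economies with overlapping generations, on a time line or on an event tree.

**Corollary 1.** *In this problem every efficient solution is properly efficient.*

**Proof.** Let $\bar x$ be efficient, and restrict $x_{ji}$ to $[\bar x_{ji}/2,\,2b_i]$. The problem is then assembled from blocks with two terminals, so (S) holds.

To verify (CQ), follow a shortest path from $k$ to $v$. Objective $k$ releases a small amount of the first resource. Each subsequent objective takes what was released, and passes on so little of the next resource that it remains strictly improved. At the end of the path we have $H_v<0$.

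Theorem 1 gives weights $\lambda$ for the restricted problem. For an arbitrary feasible $x$, the midpoint $x'=(x+\bar x)/2$ satisfies the added bounds, and
$$f_j(x)-f_j(\bar x)\ge2\big(f_j(x')-f_j(\bar x)\big).$$
So the same weights work for $x$. □

No differentiability or curvature is assumed, and the supplies and the degrees of the graph may be unbounded.

### 7.3 Special case III: curved blocks and compensation

For $C\ge1$, call a block *$C$-round* if it is a scaled copy of a convex body $Y$ such that $\sigma_Y-r|\cdot|$ and $Cr|\cdot|-\sigma_Y$ are convex for some $r>0$. Here $|\cdot|$ is the Euclidean norm. This holds if $Y$ has a $C^2$ boundary with principal radii of curvature in $[r,Cr]$.

The last theorem concerns points that satisfy the first-order conditions but need not be efficient. It compares the possible gain in the weighted sum with the gain that is possible when no objective may get worse.

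**Theorem 7.** *Let $(P)$ be assembled from submodular blocks and from $C$-round blocks attached to objectives only. Let $\bar x\in\mathcal A$ and $\pi=(\lambda,q)$ with $\lambda>0$, $q\ge0$. Suppose that $q_ig_i(\bar x)=0$ for all $i$, and that each $\bar x_e$ minimizes $\sum_l\pi^e_lF_{el}$. Put*

$$\Delta=\sup\Big\{\sum_j\lambda_j\big(f_j(\bar x)-f_j(x)\big):\ x\in\mathcal A,\ f(x)\le f(\bar x)\Big\}.$$

*Then*

$$\Delta\le-\inf_{x\in\mathcal A}{\sum_j}^*\lambda_j\big(f_j(x)-f_j(\bar x)\big)\le C\Delta.$$

*If all blocks are submodular, one can take $C=1$.*

**Proof.** The first inequality is clear. For the second we may assume $\Delta<\infty$. We have

$$G(\mu)=\sum_eG_e(\mu^e)-\sum_i\mu_ig_i(\bar x),\qquad G_e(m)=\sigma_e(m)+\sum_lm_lF_{el}(\bar x_e),$$

where $G_e\ge0$ and $G_e(\pi^e)=0$. For a submodular block this gives $G_e(m\wedge\pi^e)\le G_e(m)$.

For a round block, absorb the scaling factors into $m$ and into $p=\pi^e>0$. The function $\sigma_Y$ is differentiable at $p$, since it and $Cr|\cdot|-\sigma_Y$ are convex with a differentiable sum. Hence $G_e(m)=\sigma_Y(m)-\nabla\sigma_Y(p)^Tm$.

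Put $E(m)=|m|-p^Tm/|p|$. The tangent inequalities at $p$ for the two convex functions in the definition of roundness give $rE\le G_e\le CrE$. The function $E$ is non-negative and submodular on the orthant, and $E(p)=0$. Therefore $E(m\wedge p)\le E(m)$, and so $G_e(m\wedge p)\le CG_e(m)$. Altogether,

$$G(\mu\wedge\pi)\le C\,G(\mu)\quad\text{for all }\mu\in\mathcal M.\tag{9}$$

Let $W\subseteq J$ be finite and $\varepsilon>0$. The system
$$\Delta+\varepsilon+\sum_{j\in W}\lambda_jH_j\le0,\qquad H_u\le0\quad(u\in V)$$
has no solution. Lemma 1 gives $\mu\in\mathcal M$ with $\mu\ge\lambda$ on $W$ and $G(\mu)\le\Delta+\varepsilon$. Applying (9), we obtain for every $x\in\mathcal A$

$$\sum_{j\in W}\lambda_jH_j(x)^-\le\sum_{j\in J}\lambda_jH_j(x)^++C(\Delta+\varepsilon).$$

Let $W$ exhaust $J$ and let $\varepsilon\to0$. □

**Remark 3.**

(a) Under the assumptions of Theorem 7, a point satisfying the first-order conditions is either dominated or properly efficient with the same weights.

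(b) A restricted multiplier satisfies the first-order conditions, as one sees by varying one block at a time. By Proposition 2, efficiency and (CQ) therefore imply proper efficiency also in the presence of $C$-round blocks. Such blocks need not be submodular. An example is the ellipsoid with $\sigma_Y(m)^2=m_1^2+m_1m_2+m_2^2+m_3^2$, whose mixed derivative in $m_1,m_2$ is positive near $(0,0,1)$. So the restriction to polytopes in Theorem 6 cannot be removed.

## References

[1] Balasko, Y., Shell, K. (1980): The overlapping-generations model, I: The case of pure exchange without money. J. Econom. Theory **23**, 281-306

[2] Blair, C.E., Duffin, R.J., Jeroslow, R.G. (1982): A limiting infisup theorem. J. Optim. Theory Appl. **37**, 163-175

[3] Boţ, R.I., Grad, S.-M., Wanka, G. (2009): Duality in vector optimization. Springer, Berlin

[4] Cass, D. (1972): On capital overaccumulation in the aggregative, neoclassical model of economic growth: a complete characterization. J. Econom. Theory **4**, 200-223

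[5] Cass, D., Yaari, M.E. (1971): Present values playing the role of efficiency prices in the one-good growth model. Rev. Econom. Stud. **38**, 331-339

[6] Che, Y.-K., Kim, J., Kojima, F., Ryan, C.T. (2020): Characterizing Pareto optima: sequential utilitarian welfare maximization. arXiv:2008.10819

[7] Engau, A. (2015): Definition and characterization of Geoffrion proper efficiency for real vector optimization with infinitely many criteria. J. Optim. Theory Appl. **165**, 439-457

[8] Fan, K., Glicksberg, I., Hoffman, A.J. (1957): Systems of inequalities involving convex functions. Proc. Amer. Math. Soc. **8**, 617-622

[9] Fujishige, S., Makino, K., Takabatake, T., Kashiwabara, K. (2004): Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. Discrete Math. **280**, 13-27

[10] Geoffrion, A.M. (1968): Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618-630

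[11] Goberna, M.A., Volle, M. (2021): Duality for convex infinite optimization on linear spaces. arXiv:2106.14573

[12] Gul, F., Stacchetti, E. (1999): Walrasian equilibrium with gross substitutes. J. Econom. Theory **87**, 95-124

[13] Hantoute, A., Kruger, A.Y., López, M.A. (2025): Strong duality in infinite convex optimization. arXiv:2507.04217

[14] Isermann, H. (1974): Proper efficiency and the linear vector maximum problem. Oper. Res. **22**, 189-191

[15] Jahn, J. (1983): Duality in vector optimization. Math. Program. **25**, 343-353

[16] Keller, M., Pinchover, Y., Pogorzelski, F. (2020): Criticality theory for Schrödinger operators on graphs. J. Spectr. Theory **10**, 73-114

[17] Leonard, H.B. (1983): Elicitation of honest preferences for the assignment of individuals to positions. J. Polit. Econ. **91**, 461-479

[18] Martin, K., Ryan, C.T., Stern, M. (2016): The Slater conundrum: duality and pricing in infinite-dimensional optimization. SIAM J. Optim. **26**, 111-138

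[19] McKenzie, L.W. (1959): On the existence of general equilibrium for a competitive market. Econometrica **27**, 54-71

[20] Romeijn, H.E., Smith, R.L., Bean, J.C. (1992): Duality in infinite dimensional linear programming. Math. Program. **53**, 79-97

[21] Stein, C. (1955): A necessary and sufficient condition for admissibility. Ann. Math. Statist. **26**, 518-522

[22] Topkis, D.M. (1978): Minimizing a submodular function on a lattice. Oper. Res. **26**, 305-321

[23] Wanka, G., Boţ, R.I. (2002): A new duality approach for multiobjective convex optimization problems. J. Nonlinear Convex Anal. **3**, 41-57
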